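# A Sharp Fifth-Root Threshold for Averaging Nested Linear Models with Convex Restrictions and Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking portfolio is a restricted linear model, and its restrictions often include inequalities. This paper studies averages of $M$ nested least squares fits under arbitrary convex restrictions, with weights ranging over the whole simplex. The errors are Gaussian with a known covariance matrix of largest eigenvalue $\lambda$ and trace $\Gamma$. A suitably tuned randomized criterion is shown to be asymptotically optimal in risk whenever the smallest total risk of an average dominates $\lambda\min\{M,(\Gamma/\lambda)^{1/5}\}+\lambda\log M$. It is also optimal in loss if the squared distance from the mean to the smallest model is $O(\Gamma)$. For $n$ standard normal errors and $2\le M\le\exp(n^{1/5})$, no weight rule can lower the worst-case threshold $\min\{M,n^{1/5}\}$, even for linear inequality restrictions. Under equality restrictions alone, dominating $\lambda\log M$ suffices for optimality in risk.

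## 1. Introduction

An investor who tracks a target regresses its return on the returns of a group of stocks, with coefficients that sum to one. Most investors also face bans on short sales, position caps or limits on gross exposure. Enlarging the group of stocks, or relaxing a limit, produces a nested sequence of restricted models. Their fitted values are nonlinear in the response once inequalities are present.

This paper asks when data-driven weights can do as well as the best average of such fits. The answer depends on the size of the oracle risk $\xi$, the smallest expected total squared error of an average.

For linear fits with independent errors the question has a long history.

- Hansen [2] proved asymptotic optimality of Mallows averaging on a weight grid.
- Wan et al. [3] and Zhang [4] allowed continuous weights, the latter under $M^2=o(\xi)$.
- Peng et al. [5] proved optimality in risk for nested models when $\xi$ dominates a quantity that is at least $(1+\log M)^2$. Blockwise Stein rules also give polylogarithmic remainders [6, 7].
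- Peng [8] recently showed that the minimax excess risk for arbitrary affine estimators equals the classical convex aggregation rate of Tsybakov [9]. For bounded signals this is $M$ if $M\le\sqrt n$ and $\sqrt{n\log(eM/\sqrt n)}$ otherwise.

Less is known for nonlinear fits. Zhu et al. [10] proved an asymptotic optimality property of cross-validation weights under linear inequality constraints. Bellec and Zhang [11] obtained oracle inequalities for Lipschitz estimators relative to the best single candidate. We know of no sharp threshold for averaging nested fits under inequality restrictions.

Our starting point is Theorem 9 of Xie and Du [1]. It states that a $k$-class generalized information criterion ($k$-GIC) is asymptotically optimal for nested, equality-restricted models with dependent Gaussian errors of known covariance. Its proof treats the trace of the covariance as bounded and sums over all weight vectors, and continuous weights are left open. We keep the Gaussian errors and the known covariance, change the criterion, and obtain the following results.

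1. For arbitrary nested convex restrictions, the oracle risk over the whole simplex is attained when $\xi$ dominates $\lambda\min\{M,(\Gamma/\lambda)^{1/5}\}+\lambda\log M$. The oracle loss is attained under a mild bound on the bias (Theorem 9). With $M=n$ candidates and white noise, the requirement is $\xi\gg n^{1/5}$, whereas the classical aggregation rate would demand $\xi\gg\sqrt{n\log n}$.
2. For white noise, the fifth root cannot be improved in the worst case by any weight rule (Theorem 10 and Corollary 11).
3. For the equality restrictions of [1], $\xi\gg\lambda\log M$ suffices in risk, and one more logarithmic term suffices in loss. If the trace is bounded, $\xi\to\infty$ suffices for both.

The change of criterion is needed: the unbiased extension of the $k$-GIC to inequality restrictions can fail with two models at $\xi=n^{1/3}$ (Proposition 12).

Several tools are borrowed. Splitting a Gaussian response by auxiliary noise comes from [12–14]. The penalty is that of $Q$-aggregation, introduced by Rigollet and developed in [15]. The chaining in Lemma 2 follows Talagrand [16], and the rotation in Lemma 6 is due to Maurey and Pisier [17].

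Section 2 sets up the models and the average estimator. Section 3 studies the average squared error. Section 4 introduces the criterion and proves its optimality. Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Model Set-Up and Average Estimator

We observe
$$Y=\mu+e\in\mathbb R^n,\qquad e\sim N(0,\Omega),\tag{1}$$
where $\mu$ is unknown and $\Omega\ne0$ is a known, possibly singular, covariance matrix. Put $\lambda=\lambda_{\max}(\Omega)$ and $\Gamma=\operatorname{tr}\Omega$. The candidate models are nonrandom, nonempty, closed convex sets
$$K_1\subseteq K_2\subseteq\cdots\subseteq K_M\subseteq\mathbb R^n .$$

A typical example is $K_m=\{X\theta:\theta\in\mathcal C,\ \theta_j=0\text{ for }j>k_m\}$, where $X$ holds the stock returns, $k_m$ increases, and $\mathcal C$ is a polyhedron of admissible coefficients. An affine $\mathcal C$ gives the models of [1]. The unit simplex gives portfolios without short sales.

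Let $\Pi_m$ be the Euclidean projection onto $K_m$, so that $\Pi_m(Y)$ is the $m$th restricted least squares fit. For $w$ in the simplex $\mathcal W=\{w\in[0,1]^M:\sum_m w_m=1\}$, define
$$f_w(x)=\sum_{m=1}^M w_m\Pi_m(x).$$
The average estimator is $\hat\mu(w)=f_w(Y)$. Each $\Pi_m$ is 1-Lipschitz and monotone, meaning that $\langle x-y,\Pi_mx-\Pi_my\rangle\ge0$.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $z$ is a standard Gaussian vector. We use four known facts.

**(G1)** If $\varphi$ is $\sigma$-Lipschitz, then $\operatorname{Var}\varphi(z)\le\sigma^2$ and $P(|\varphi(z)-E\varphi(z)|>t)\le2\exp(-t^2/2\sigma^2)$ [18]. Hence $\ell$ such functions satisfy $E\max_k(\varphi_k(z)-E\varphi_k(z))^2\le C\sigma^2(1+\log\ell)$.

**(G2)** If Gaussian vectors $X,X'$ have equal means and $\operatorname{Var}(X_m-X_l)\le\operatorname{Var}(X'_m-X'_l)$ for all $m,l$, then $E\max X_m\le E\max X'_m$ [19, Theorem 2.2.3].

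**(G3)** A centered Gaussian vector satisfies $P(|X_i|\le h_i\text{ for all }i)\ge\prod_iP(|X_i|\le h_i)$ [20].

**(G4)** A closed set $\mathcal P$ satisfies $E\operatorname{dist}^2(z,\mathcal P)\le2\log\{1/P(z\in\mathcal P)\}$. This is the transportation inequality of [21] applied to the law of $z$ given $z\in\mathcal P$.

Nesting is used through the following lemma.

**Lemma 1.** *For $m\le l$ and every $x$,*
$$\langle x-\Pi_lx,\Pi_mx-\Pi_lx\rangle\le0,\qquad \|\Pi_lx-\Pi_mx\|^2\le\|x-\Pi_mx\|^2-\|x-\Pi_lx\|^2 .\tag{2}$$
*Both are equalities if $K_l$ is affine.*

*Proof.* The first relation is the characterization of $\Pi_lx$, applied to the point $\Pi_mx\in K_l$. The second follows by expanding $\|(x-\Pi_lx)-(\Pi_mx-\Pi_lx)\|^2$. □

Thus the fits form a Hölder curve of order $1/2$ when indexed by their residual sums of squares. The next lemma shows that, after a small correction, Gaussian noise is nearly orthogonal to any such curve.

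**Lemma 2.** *Let vectors $a_1,\dots,a_M$ and real numbers $\tau_1,\dots,\tau_M$ satisfy $\|a_m-a_l\|^2\le|\tau_m-\tau_l|$. For $\delta,\eta>0$, put $\mathcal P=\{y:|\langle y,a_m\rangle|\le\delta+\eta|\tau_m|\text{ for all }m\}$. Then*
$$E\operatorname{dist}^2(z,\mathcal P)\le\min\{M,\ 1+C/(\delta\eta)\}.$$

*Proof.* The set $\mathcal P$ contains the orthogonal complement of $a_1,\dots,a_M$, which gives the bound $M$.

Choose $j$ minimizing $|\tau_j|$ and put $\tau'_m=\tau_m-\tau_j$, so that $|\tau_m'|\le2|\tau_m|$. Let $z'$ be the projection of $z$ onto $a_j^\perp$, and put $X_m=\langle z',a_m\rangle$. Then $X_j=0$ and $\operatorname{Var}(X_m-X_l)\le|\tau'_m-\tau'_l|$. Since $E\|z-z'\|^2\le1$, applying (G4) within $a_j^\perp$ reduces the claim to
$$P(z'\in\mathcal P)\ge\exp\{-C/(\delta\eta)\}.\tag{3}$$

Fix $\rho,h>0$ and put $\kappa=\log_2(\rho/h^2)$. At level $k\ge0$, partition $[-\rho,\rho]$ dyadically into $2^k$ intervals. Choose a representative index in each interval containing some $\tau'_m$, with $j$ at level zero. Stop when distinct values are separated.

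Call the difference between $X$ at a representative and $X$ at its parent's representative a link. Level $k\ge1$ has at most $2^k$ links, each of variance at most $2^{2-k}\rho$. Every $X_m$ with $|\tau'_m|\le\rho$ is a sum of one link per level.

Require each link at level $k$ to have absolute value at most $h2^{-|k-\kappa|/4}/13$. These bounds sum to at most $h$, so they force $|X_m|\le h$ whenever $|\tau_m'|\le\rho$. Each bound, divided by the standard deviation of its link, is at least
$$x_k=2^{(k-\kappa)/2-|k-\kappa|/4}/26 .$$
For all $x>0$ we have $-\log P(|z_1|\le x)\le C\min(x^{-1},x^{-8})$. The negative log-probabilities of the requirements therefore sum to at most
$$C\sum_{k\le\kappa}2^k2^{3(\kappa-k)/4}+C\sum_{k>\kappa}2^k2^{-2(k-\kappa)}\le C2^\kappa=C\rho/h^2 .$$

Impose these requirements for $\rho_i=2^i\delta/\eta$ and $h_i=2^i\delta/4$, with $i=0,1,\dots$, until all indices are covered. Given $m$, take the least $i$ with $|\tau'_m|\le\rho_i$. If $i=0$, then $|X_m|\le\delta$. Otherwise $|X_m|\le h_i<\eta|\tau'_m|/2\le\eta|\tau_m|$. Hence $z'\in\mathcal P$. As $\sum_i\rho_i/h_i^2\le32/(\delta\eta)$, (G3) gives (3). □

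## 3. Average Squared Error

Define the loss, the risk and the oracle risk by
$$L(w)=\|\hat\mu(w)-\mu\|^2,\qquad R(w)=EL(w),\qquad \xi=\min_{w\in\mathcal W}R(w).$$
The average squared error in [1] is $kL(w)/n$, and the factor $k/n$ cancels from all ratios.

Fix $0<\alpha\le1/4$. We treat two cases together, each with its own threshold $T$ and penalty level $\beta$.

- **Case C** (arbitrary convex restrictions): $T=\lambda\min\{M,(\Gamma/\lambda)^{1/5}\}$ and $\beta=\alpha\sqrt{T/\Gamma}$.
- **Case E** (equality restrictions, so all $K_m$ are affine): $T=\lambda$ and $\beta=\alpha$.

Put $H=\min\{M,\beta^{-1/2}\}$ and $\Lambda=\min\{\lambda\log M,\Gamma\}$. In both cases,
$$\lambda\le T\le\Gamma,\qquad\beta\le\alpha,\qquad\lambda\le\lambda H\le\alpha^{-1/2}T.\tag{4}$$

Write $u_m(x)=\Pi_m(x)-\mu$ and $u_w(x)=f_w(x)-\mu$. The proofs use the penalized loss
$$G(w,x)=\|u_w(x)\|^2+\beta A(w,x),\qquad A(w,x)=\sum_mw_m\|u_m(x)\|^2 .$$
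Finally, put $b_m=u_m(\mu)$, $q_m=\|b_m\|^2$, $B=q_1=\operatorname{dist}^2(\mu,K_1)$, and
$$U(v)=\max_m\{-2\langle v,b_m\rangle-q_m\}_+ .$$
Note that $q_m\le B$ and that $q_m\le\|u_m(x)\|^2$ for every $x$.

**Lemma 3.** *For real $\kappa$ and $q\ge0$, we have $EU(\kappa e)\le2\kappa^2\lambda$ and $E\max_{m:q_m\le q}|\langle e,b_m\rangle|\le2\sqrt{\lambda q}$. An empty maximum is zero.*

*Proof.* Add an index with $b_0=0$ and $q_0=0$. By (2), $\|b_m-b_l\|^2\le|q_m-q_l|$ for all indices. With $W$ a standard Brownian motion, (G2) gives
$$EU(\kappa e)\le E\sup_{t\ge0}\{2\kappa\sqrt\lambda\,W(t)-t\}=2\kappa^2\lambda.$$
For the second claim, use $2\kappa|\langle e,b_m\rangle|\le q+U(\kappa e)+U(-\kappa e)$ and optimize over $\kappa>0$. □

The penalty costs little at the optimal weights.

**Lemma 4.** *Let $w^*$ minimize $R$ and let $w^\circ$ minimize $L$ over $\mathcal W$. Then*
$$EG(w^*,Y)\le(1+2\alpha)\xi+\alpha T.\tag{5}$$
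*In Case C, moreover,*
$$EG(w^\circ,Y)\le EL(w^\circ)+2\alpha\xi+\alpha T+2\alpha\sqrt{\lambda BT/\Gamma}.\tag{6}$$

*Proof.* Write $u_m=u_m(Y)$ and $d_m=\langle e,u_m\rangle$. Monotonicity of $\Pi_m$ gives $d_m\ge\langle e,b_m\rangle$. The first part of (2) reads
$$\langle u_j,u_l\rangle\ge\|u_l\|^2-d_l+d_j\qquad(j\le l).\tag{7}$$
Take $j$ to be the smallest index in the support of $w$, and average over $l$. This gives
$$A(w,Y)\le\langle u_j,u_w\rangle+\langle e,u_w\rangle-\langle e,b_j\rangle .$$
The first-order conditions on the simplex give $E\langle u_m,u_{w^*}\rangle=\xi$ on the support of $w^*$, and $\langle u_m,u_{w^\circ}\rangle=L(w^\circ)$ on the support of $w^\circ$. By the Cauchy–Schwarz inequality, Lemma 3 and $EL(w^\circ)\le\xi$,
$$EA(w^*,Y)\le\xi+E\langle e,u_{w^*}\rangle\le\xi+\sqrt{\Gamma\xi},\qquad EA(w^\circ,Y)\le\xi+\sqrt{\Gamma\xi}+2\sqrt{\lambda B}.$$
In Case C, $\beta\sqrt{\Gamma\xi}=\alpha\sqrt{T\xi}\le\alpha(T+\xi)$, and both claims follow.

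In Case E, (7) is an equality. Also $u_l=P_le+b_l$ for an orthogonal projector $P_l$, so $E(\|u_l\|^2-d_l)=q_l$. Take $l$ to be the largest index in the support of $w^*$, and average (7) over $j$. This gives $\xi=q_l+E\langle e,u_{w^*}\rangle$. Hence $EA(w^*,Y)\le2\xi$, which proves (5). □

The same penalty controls independent noise uniformly over the simplex. Put
$$N(x)=\beta^2\|x-\mu\|^2+2\beta U(x-\mu)\quad\text{in Case C},\qquad N(x)=0\quad\text{in Case E}.$$

**Lemma 5.** *Fix $x$ and matrices $D_1,\dots,D_\ell$ of operator norm at most $\sigma$. Let*
$$Z=\max_k\sup_{w\in\mathcal W}\{|\langle D_kz,u_w(x)\rangle|-\alpha G(w,x)\}_+ .$$
*Then*
$$EZ\le C\alpha^{-1}\sigma^2(H+\log\ell)+\alpha N(x).\tag{8}$$
*Moreover, if $e'\sim N(0,\Omega)$ and $y$ is any random vector, then*
$$EN(\mu+e'+y)\le10T+6E\|y\|^2.\tag{9}$$

*Proof.* Write $v=x-\mu$ and suppress the argument $x$. We first find numbers $\tau_m$ such that
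$$\|u_m-u_l\|^2\le|\tau_m-\tau_l|,\qquad\beta\sum_mw_m|\tau_m|\le4G(w)+N\quad\text{for all }w\in\mathcal W.\tag{10}$$
By (2), the first property holds for $\tau_m=c-\|x-\Pi_mx\|^2$ with any constant $c$.

In Case E, let $j$ minimize $\|u_j\|$ and choose $c$ so that $\tau_j=0$. Then $|\tau_m|=\|u_m-u_j\|^2\le4\|u_m\|^2$, which gives (10).

In Case C, take $c=\|v\|^2$. Then $\tau_m=2\langle v,u_m\rangle-\|u_m\|^2$, so $\sum_m w_m\tau_m\le2\|v\|\|u_w\|$. Since $\|x-\Pi_mx\|\le\|x-\Pi_m\mu\|$,
$$-\tau_m\le q_m-2\langle v,b_m\rangle\le2\|u_m\|^2+U(v).$$
Using $|\tau|=\tau+2(-\tau)_+$, we obtain
$$\beta\sum_m w_m|\tau_m|\le2\beta\|v\|\|u_w\|+4\beta A(w)+2\beta U(v)\le4G(w)+N.$$

Now set $\delta=\sigma^2H/\alpha$ and $\eta=\alpha\beta/8$. Apply Lemma 2 to the vectors $D_k^\top u_m/\sigma$ with parameters $\delta/\sigma$ and $\eta/\sigma$. Let $r_k$ be the distance from $z$ to the resulting set. Then
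$$Er_k^2\le\min\{M,1+C/(H\beta)\}\le CH.$$
Distances are 1-Lipschitz, so (G1) gives $E\max_kr_k^2\le C(H+\log\ell)$. Split $z$ into its nearest point in that set and a remainder. By (10),
$$|\langle D_kz,u_w\rangle|\le\delta+\frac\alpha8\{4G(w)+N\}+\sigma r_k\|u_w\|\le\alpha G(w)+\delta+\alpha N+\frac{\sigma^2r_k^2}{2\alpha}.$$
This proves (8).

For (9), only Case C needs proof. The inequality $-2\langle y,b_m\rangle\le q_m/2+2\|y\|^2$ gives $U(e'+y)\le U(2e')/2+2\|y\|^2$. Combine this with Lemma 3, $\beta^2\Gamma\le T$ and (4). □

The next lemma compares two responses with the same distribution, for all weights at once.

**Lemma 6.** *Let $z,\tilde z$ be independent standard Gaussian vectors, and put $x(\theta)=\mu+\Omega^{1/2}(z\cos\theta+\tilde z\sin\theta)$. There is a random variable $\Delta\ge0$ with $E\Delta\le C(\alpha^{-3/2}T+\alpha^{-1}\Lambda)$ such that, almost surely,*
$$G(w,x(\theta))\le(1+C\alpha)G(w,x(0))+\Delta\qquad\text{for all }w\in\mathcal W,\ 0\le\theta\le\pi/2 .$$

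*Proof.* Put $z(\theta)=z\cos\theta+\tilde z\sin\theta$. For fixed $\theta$, the vector $z(\theta)$ and its derivative $\dot z(\theta)$ are independent and standard Gaussian.

The Lipschitz map $y\mapsto\Pi_m(\mu+\Omega^{1/2}y)$ is differentiable almost everywhere. By Fubini's theorem, almost surely it has a Jacobian $D_m$ at $z(\theta)$ for almost every $\theta$. This matrix satisfies $\|D_my\|\le\|\Omega^{1/2}y\|$.

Let $Z_\theta$ be the variable of Lemma 5 for the point $x(\theta)$, the matrices $D_1,\dots,D_M$ and the noise $\dot z(\theta)$. Conditioning on $z(\theta)$ and using (8) and (9),
$$EZ_\theta\le C\alpha^{-1}\lambda(H+\log M)+10\alpha T.$$
Also $Z_\theta\le\|\Omega^{1/2}\dot z(\theta)\|^2/(4\alpha)$, so $EZ_\theta\le\Gamma/(4\alpha)$. By (4), these two bounds give $EZ_\theta\le C(\alpha^{-3/2}T+\alpha^{-1}\Lambda)$.

Write $g_m=D_m\dot z(\theta)$. At the $m$th vertex of $\mathcal W$ we have $G\le2\|u_m\|^2$. Therefore, for almost every $\theta$ and all $w$,
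$$\frac{d}{d\theta}G(w,x(\theta))=2\sum_mw_m\langle g_m,u_w\rangle+2\beta\sum_mw_m\langle g_m,u_m\rangle\le6\alpha G(w,x(\theta))+4Z_\theta .$$
The function being differentiated is absolutely continuous. Gronwall's inequality gives the claim with $\Delta=4\exp(3\pi\alpha)\int_0^{\pi/2}Z_\theta\,d\theta$. □

For equality restrictions, the smallest loss can be bounded below directly.

**Lemma 7.** *In Case E, for $0<\varepsilon<1$,*
$$E\min_wL(w)\ge(1-\varepsilon)\xi-C\varepsilon^{-1}\lambda\{\log M+\log(2+B/\lambda)\}.$$

*Proof.* Move the origin into $K_1$, so that $\Pi_m=P_m$ is an orthogonal projector. Put $P=\sum w_mP_m$ and $b_w=\sum w_mb_m$. Let $w^-$ and $w^+$ be the laws of the minimum and maximum of two independent indices drawn from $w$. Then $P^2=\sum w_m^-P_m$ and $(I-P)b_w=b_{w^+}$. In particular, $\|b_{w^+}\|\le\|b_w\|$. With $v_m=E\|P_me\|^2$,
$$L(w)=\sum_mw_m^-\|P_me\|^2+\|b_w\|^2+2\langle e,b_w-b_{w^+}\rangle,\qquad R(w)=\sum_mw_m^-v_m+\|b_w\|^2 .$$

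By (G1), $\Xi_1=\max_m(\sqrt{v_m}-\|P_me\|)_+$ satisfies $E\Xi_1^2\le C\lambda(1+\log M)$. For every $m$, $\|P_me\|^2\ge(1-\varepsilon)v_m-\Xi_1^2/\varepsilon$.

For the cross term, form the groups $I_0=\{m:q_m\le\lambda\}$ and $I_j=\{m:2^{j-1}\lambda<q_m\le2^j\lambda\}$ for $j\ge1$. Put
$$\Xi_2^2=\sum_j(2^j\lambda)^{-1}\max_{m\in I_j}\langle e,b_m\rangle^2 .$$
By Lemma 3 and (G1), each nonempty group contributes at most $5\lambda$ in expectation. Thus $E\Xi_2^2\le C\lambda\log(2+B/\lambda)$.

Since $\langle b_m,b_l\rangle=\min(q_m,q_l)\ge0$, we have $\sum_j2^j\lambda(\sum_{m\in I_j}w_m)^2\le\lambda+2\|b_w\|^2$. The Cauchy–Schwarz inequality gives $|\langle e,b_w\rangle|\le\Xi_2(\lambda+2\|b_w\|^2)^{1/2}$ for every $w$. Applying this to $w$ and $w^+$ yields
$$L(w)\ge(1-\varepsilon)R(w)-\lambda-(\Xi_1^2+8\Xi_2^2)/\varepsilon .$$
Minimize over $w$ and take expectations. □

## 4. The Sequential Criterion and Asymptotic Optimality

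The criterion replaces the trace penalty of the $k$-GIC by validation on artificial copies of the response. Draw a standard $n$-dimensional Brownian bridge $W^0$, independent of $Y$, and put
$$Y(t)=tY+\Omega^{1/2}W^0(t),\qquad0\le t\le1 .$$
Then $Y(t)-t\mu$ is a Brownian motion with covariance $t\Omega$, and $Y(1)=Y$.

Let $S=1+\lfloor\log_4(\Gamma/\lambda)\rfloor$. Define times by $t_{S+1}=1$ and $t_{s+1}-t_s=\alpha2^{s-S}$ for $1\le s\le S$. All of them exceed $1-2\alpha$.

Start from the pilot estimate $\tilde\mu_1=Y(t_1)/t_1$. For $s=1,\dots,S$, form the training and validation responses
$$x_s=\frac{Y(t_s)}{\sqrt{t_s}}+(1-\sqrt{t_s})\tilde\mu_s,\qquad V_s=\frac{Y(t_{s+1})-Y(t_s)}{t_{s+1}-t_s}.$$
The scaling gives the training noise the original covariance $\Omega$, and the pilot term corrects the resulting shift of the mean. Let $\hat w_s$ be a measurable minimizer over $\mathcal W$ of
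$$C_s(w)=\|V_s-f_w(x_s)\|^2+\beta\sum_{m=1}^Mw_m\|V_s-\Pi_m(x_s)\|^2,\tag{11}$$
and set $\tilde\mu_{s+1}=f_{\hat w_s}(x_s)$.

The selected weight vector is $\hat w=\hat w_S$. It is applied to the original fits $\Pi_m(Y)$. Each stage needs $M$ restricted fits and one convex quadratic program.

**Theorem 8.** *There are absolute constants $\alpha_0,C>0$ such that, under (1), in Case C or Case E, for every $\mu$ and $0<\alpha\le\alpha_0$,*
$$E\|\tilde\mu_{S+1}-\mu\|^2\le(1+C\alpha)\xi+C\alpha^{-5/2}T,\tag{12}$$
$$EL(\hat w)\le(1+C\alpha)\xi+C\alpha^{-5/2}T+C\alpha^{-1}\Lambda .\tag{13}$$
*The expectations include the auxiliary randomization.*

*Proof.* Put $g_s=EG(\hat w_s,x_s)$ and $g_0=E\|\tilde\mu_1-\mu\|^2\le2\Gamma$. Then $E\|\tilde\mu_s-\mu\|^2\le g_{s-1}$. All these quantities are finite, by induction and the Lipschitz property of the projections.

We have $x_s=\mu+e_s+y_s$, where
$$e_s=\frac{Y(t_s)-t_s\mu}{\sqrt{t_s}}\sim N(0,\Omega),\qquad y_s=(1-\sqrt{t_s})(\tilde\mu_s-\mu).$$
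Hence $\|y_s\|\le2\alpha\|\tilde\mu_s-\mu\|$. The map $x\mapsto G(w,x)^{1/2}$ is $\sqrt2$-Lipschitz. So for every $w$,
$$G(w,x_s)\le(1+\alpha)G(w,\mu+e_s)+16\alpha\|\tilde\mu_s-\mu\|^2,\tag{14}$$
and the same holds with $x_s$ and $\mu+e_s$ interchanged.

The validation error $\zeta_s=V_s-\mu$ is independent of $x_s$ and has law $N(0,2^{S-s}\alpha^{-1}\Omega)$. Up to a term free of $w$, criterion (11) equals $G(w,x_s)-2(1+\beta)\langle\zeta_s,u_w(x_s)\rangle$. Compare $\hat w_s$ with the nonrandom $w^*$, whose noise term has mean zero:
$$g_s\le EG(w^*,x_s)+4E|\langle\zeta_s,u_{\hat w_s}(x_s)\rangle| .$$
By (14) and (5), the first term is at most $(1+C\alpha)\xi+C\alpha T+16\alpha g_{s-1}$.

For the second term, apply Lemma 5 given $x_s$, with $\ell=1$ and $\sigma^2=2^{S-s}\lambda/\alpha$. Together with (4), it gives
$$E|\langle\zeta_s,u_{\hat w_s}(x_s)\rangle|\le\alpha g_s+C2^{S-s}\alpha^{-5/2}T+\alpha(10T+24\alpha^2g_{s-1}).$$
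For $\alpha\le1/8$ we can absorb the term $4\alpha g_s$. With an absolute constant $C_1$, this leaves
$$g_s\le(1+C\alpha)\xi+C_1\alpha g_{s-1}+C2^{S-s}\alpha^{-5/2}T.$$

Choose $\alpha_0\le1/8$ with $C_1\alpha_0\le1/4$. Iterating and summing geometric series gives
$$g_s\le(1+C\alpha)\xi+C2^{S-s}\alpha^{-5/2}T+2\cdot4^{-s}\Gamma .$$
Since $4^{-S}\Gamma\le\lambda\le T$, both $g_{S-1}$ and $g_S$ are bounded by the right side of (12). This proves (12).

Finally, $Y-\mu=\sqrt{t_S}\,e_S+\sqrt{1-t_S}\,\tilde e$, where $\tilde e=\sqrt\alpha\,\zeta_S\sim N(0,\Omega)$ is independent of $e_S$. Lemma 6 therefore applies with $x(0)=\mu+e_S$ and $\cos\theta=\sqrt{t_S}$. It holds for all weights simultaneously, so it holds at $\hat w$. Using also the interchanged form of (14),
$$EL(\hat w)\le EG(\hat w,Y)\le(1+C\alpha)\{(1+\alpha)g_S+16\alpha g_{S-1}\}+E\Delta .$$
This proves (13). □

Now let $\mu$, $\Omega$, $M$, the sets $K_m$ and $\alpha$ depend on $n$.

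**Assumption 1.** As $n\to\infty$, $\alpha\to0$ and $\alpha^{-5/2}(T+\Lambda)/\xi\to0$.

Such an $\alpha$ exists exactly when $\xi/(T+\Lambda)\to\infty$. If $r_n\le\xi$ is a known lower bound with $r_n/(T+\Lambda)\to\infty$, one may take $\alpha=\{(T+\Lambda)/r_n\}^{1/5}$. We can now state the main theorem.

**Theorem 9.** *Under (1) and Assumption 1, in Case C or Case E, $\limsup EL(\hat w)/\xi\le1$. Suppose in addition that one of the following holds:*

*(i) Case C applies and $\lambda B=O(\Gamma\xi)$, as happens when $B=O(\Gamma)$;*

*(ii) Case E applies and $\lambda\log(2+B/\lambda)=o(\xi)$;*

*(iii) $\Gamma=o(\xi)$.*

*Then*
$$\frac{L(\hat w)}{\inf_{w\in\mathcal W}L(w)}\xrightarrow{p}1 .\tag{15}$$

*Proof.* The first claim follows from (13). Put $L^\circ=\min_wL(w)$, so that $EL^\circ\le\xi$. We show that $EL^\circ/\xi\to1$.

Under (i), use Lemma 6 with $x(0)=Y$. The point $x(\pi/2)$ is an independent copy of $Y$, and $w^\circ$ depends only on $Y$. Hence
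$$\xi\le ER(w^\circ)\le EG(w^\circ,x(\pi/2))\le(1+C\alpha)EG(w^\circ,Y)+E\Delta .$$
By (6), the right side is at most $EL^\circ+o(\xi)$.

Under (iii), the Lipschitz property gives $\sqrt{L(w)}\ge\|u_w(\mu)\|-\|e\|$ and $\sqrt{R(w)}\le\|u_w(\mu)\|+\sqrt\Gamma$. Thus $\sqrt{EL^\circ}\ge\sqrt\xi-2\sqrt\Gamma$.

Under (ii), the indices $n$ with $\Lambda=\Gamma$ are covered by (iii). Along the others $\lambda\log M=o(\xi)$, and Lemma 7 applies with arbitrarily small fixed $\varepsilon$.

In every case, $E\{L(\hat w)-L^\circ\}=o(\xi)$, and the integrand is nonnegative. Also, $\sqrt{L^\circ}$ is a $\sqrt\lambda$-Lipschitz function of the standardized error. By (G1), its variance is at most $\lambda=o(\xi)$. Therefore $L^\circ/\xi\to1$ in probability, and (15) follows. □

In the setting of [1], the trace $\Gamma$ is bounded and $\xi\to\infty$. Then (iii) holds, and so does Assumption 1 if $\alpha\to0$ slowly enough. If instead $\lambda$ is of constant order and $M$ and $B$ grow at most polynomially in $n$, Case E gives (15) as soon as $\xi/\log n\to\infty$, again with $\alpha\to0$ slowly enough.

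## 5. Sharpness of the Threshold

In this section $\Omega=I$. A weight rule is any measurable, possibly randomized, choice of $\tilde w\in\mathcal W$ based on $Y$ and the sets $K_m$. The construction below uses about $J^5$ coordinates to hide $J$ binary parameters. The oracle can match all of them, while a standard hypercube argument shows that no rule can.

**Theorem 10.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $M\ge2$ and $r\ge0$. There exist an integer $J\ge c\min\{M,n^{1/5}\}$, nested polytopes $K_1,\dots,K_M$, and a finite set of means, each with $r\le\xi\le r+J/800$ and $B\le n+r$, such that every weight rule satisfies*
$$\max_\mu\{EL(\tilde w)-\xi\}\ge\frac J{14},\qquad\max_\mu P\Big\{L(\tilde w)\ge\Big(1+\frac{J}{40r+J}\Big)\inf_wL(w)\Big\}\ge\frac1{14}.$$

*Proof.* Put $h=1/40$, $\nu=E(|z_1|-1)_+$, and
$$a=80J,\qquad d=\lceil16a^4/(h\nu)^2\rceil,\qquad\kappa=h/(a\sqrt d).$$
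Let $J$ be the largest integer with $J\le M-1$ and $J(d+1)+1\le n$. Since $d$ is of order $J^4$, we have $J\ge c\min\{M,n^{1/5}\}$ for large $n$. Define
$$F=\{(\theta,\psi)\in\mathbb R\times\mathbb R^d:\ 0\le\theta\le a,\ |\psi_i|\le\kappa\theta\text{ for all }i\},\qquad K_m=F^{\min(m-1,J)}\times\{0\}.$$
For $\omega\in\{0,1\}^J$, let the $\theta$-coordinate of the $j$th block of the mean be $\mu_j=80(J-j+1)-\omega_j$. Let the last coordinate of the mean be $\sqrt r$, and let all others be zero. Then $B\le Ja^2+r\le n+r$. Every fit vanishes in the last coordinate, so $L(w)\ge r$.

*The oracle.* Let $(y,z)$ be the observations in one block. The first coordinate $\hat\theta$ of their projection onto $F$ minimizes the strictly convex function
$$(\theta-y)^2+\sum_{i=1}^d(|z_i|-\kappa\theta)_+^2,\qquad0\le\theta\le a.$$
Suppose that $y\ge-a$ and $\sum_i(|z_i|-1)_+\ge\nu d/2$. Since $\kappa a\le1$, half the derivative at $a$ is at most $2a-\kappa\nu d/2\le0$. Hence $\hat\theta=a$. By the inequalities of Markov and Chebyshev, the supposition fails with probability at most $3/a^4+4/(\nu^2d)\le4/a^4$.

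The numbers $\mu_j/a$ decrease and lie in $[0,1]$. So there is $w^\omega\in\mathcal W$ with $\sum_{m>j}w^\omega_m=\mu_j/a$ for all $j\le J$. Every point of $F$ has $\|\psi\|\le h$. At $w^\omega$, each block therefore contributes at most $a^2\cdot4/a^4+h^2\le1/800$ to the risk. Thus
$$\xi\le R(w^\omega)\le r+J/800.\tag{16}$$

*An arbitrary rule.* Draw $\omega$ uniformly. Round the $\theta$-coordinate of each block of $\hat\mu(\tilde w)$ to the nearer of its two possible means, and let $Q$ count the errors. Then $L(\tilde w)\ge r+Q/4$.

Only one observation carries information on $\omega_j$. It has unit variance, and its two possible means differ by one. Each error probability is therefore at least $\Phi(-1/2)>0.3$, where $\Phi$ is the standard normal distribution function. So $EQ\ge0.3J$, and (16) gives the first claim.

Since $Q\le J$, we also have $P(Q\ge J/5)\ge1/8$. By (16) and Markov's inequality, $P\{L(w^\omega)>r+J/40\}\le1/20$. With probability at least $3/40$, averaged over $\omega$, we thus have both $L(\tilde w)\ge r+J/20$ and $\inf_wL(w)\le r+J/40$. This gives the second claim. □

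**Corollary 11.** *Let $\Omega=I$, $2\le M\le\exp(n^{1/5})$ and $r_n>0$. Consider all sequences of nested closed convex restrictions and means with $\xi\ge r_n$ and $B\le n+\xi$. There is a weight rule satisfying (15) along every such sequence if and only if*
$$\frac{r_n}{\min\{M,n^{1/5}\}}\longrightarrow\infty .$$

*Proof.* In Case C, $T=\min\{M,n^{1/5}\}$ and $\Lambda\le T$. If $r_n/T\to\infty$, apply Theorem 9(i) with $\alpha=(T/r_n)^{1/5}$. Otherwise $r_n/T$ is bounded along a subsequence. Along it, Theorem 10 with $r=r_n$ keeps the loss ratio bounded away from one with probability at least $1/14$. □

For nonlinear fits, Stein's formula gives the unbiased version of the $k$-GIC, corresponding to $\hbar=k=1$ in [1]:
$$\|Y-\hat\mu(w)\|^2+2\sum_mw_m\operatorname{tr}\{\Omega\nabla\Pi_m(Y)\}.\tag{17}$$
This criterion does not reach the threshold, because its trace term fluctuates too much. Bellec and Zhang [11] found a related obstruction for general Lipschitz estimators.

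**Proposition 12.** *In $\mathbb R^{n+1}$, let $\Omega=I$, $h=n^{-1/3}$, $K_1=\{0\}$, $K_2=[-h,h]^n\times\{0\}$ and $\mu=(0,\dots,0,n^{1/6})$. Then $\xi=n^{1/3}$, and the minimizer of (17) does not satisfy (15).*

*Proof.* Write $f=\Pi_2(Y)$. Then $L(w)=n^{1/3}+w_2^2\|f\|^2$, so $\xi=\inf_wL(w)=n^{1/3}$. Also $\|f\|^2\le n^{1/3}$, and $\|f\|^2/n^{1/3}\to1$ in probability.

Up to a constant, (17) equals $w_2^2\|f\|^2-2w_2\sum_{i\le n}X_i$, where $X_i=e_if_i-\mathbf 1\{|e_i|<h\}$. These variables are independent and identically distributed, with mean zero by Stein's formula. Since $|e_if_i|\le h|e_i|$, their second and fourth moments are both asymptotic to $h\sqrt{2/\pi}$. As $nh\to\infty$, Lyapunov's theorem gives
$$P\Big(\sum_iX_i\ge n^{1/3}\Big)\to\Phi\big(-(\pi/2)^{1/4}\big)>0 .$$
On this event the minimizer has $w_2=1$, and its loss ratio is $2+o_p(1)$. □

In this example $M=2$ and $B\le\Gamma$. By Theorem 9, criterion (11) with $\alpha=1/\log n$ does satisfy (15).

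## 6. Conclusions

For Gaussian errors with known covariance, the optimality result of Xie and Du extends, with a different criterion, to continuous weights, unbounded trace and arbitrary nested convex restrictions. Equality restrictions need only logarithmic growth of the oracle risk. Inequality restrictions have a real cost: for white noise and $2\le M\le\exp(n^{1/5})$, the exact worst-case threshold is $\min\{M,n^{1/5}\}$.

Three limitations remain. The procedure uses normality and the true covariance, whereas several of the cited results for linear fits allow other error laws or an estimated variance. The choice of $\alpha$ requires a lower bound on the order of $\xi$. Finally, the lower bound is a worst case over restrictions, so particular families, such as portfolios without short sales, may admit smaller thresholds.
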